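# The Hardest Expected Degree Sequence for a Planted Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for planted partitions in random graphs with given expected degrees treat unequal degrees as an obstacle, to be normalized away until the graph resembles $G_{n,p}$. We ask whether any degree sequence really is worse than that of $G_{n,p}$. The measure is the least average degree at which the partition can be recovered better than by chance, with no limit on the running time.

We show that none is. For any number of classes and any matrix of edge densities, this threshold decreases strictly whenever the distribution of the expected degrees is spread out in the convex order, as long as it is positive. Thus $G_{n,p}$ is the unique hardest case.

We also bound the gain. It suffices that the maximum average degree of the expected adjacency matrix exceeds the threshold of $G_{n,p}$. For colouring-type problems it is necessary that its spectral radius reaches this threshold. With a recent result on $G_{n,p}$, the second bound gives the exact threshold of planted 3-colouring for every distribution of expected degrees. The first bound is asymptotically exact for many colours. For general density matrices the second bound fails by an arbitrarily large factor.

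## 1 Introduction

We begin with the model and its threshold. The question and the earlier work follow in Subsection 1.2.

### 1.1 The model

We use the random graphs of Coja-Oghlan, Goerdt and Lanka [6], with a randomly chosen partition. Fix $k\ge2$ and a probability vector $\pi=(\pi_1,\dots,\pi_k)$ with positive entries. Fix a symmetric non-negative matrix $D=(d_{ij})$, other than the all-ones matrix $\mathbf 1\mathbf 1^t$, such that
$$\sum_j d_{ij}\pi_j=1\qquad\text{for all } i.\tag{1}$$
Each $u\in V=\{1,\dots,n\}$ has a weight $w_u\ge0$, and $\overline w$ is the mean weight. The labels $\psi(u)$ are drawn independently from $\pi$, and $V_i=\psi^{-1}(i)$. The graph $G$ contains each edge $\{u,v\}$, $u\ne v$, independently with probability
$$\min\Big\{1,\ d_{\psi(u)\psi(v)}\cdot\frac{w_uw_v}{\overline w\, n}\Big\}.$$
Condition (1) says that the expected degree of a vertex does not reveal its class. If the sums in (1) differ, the isolated vertices are already correlated with the partition, and there is no threshold.

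A *profile* is a random variable $W\ge0$ with $\mathbf E[W]=1$. The weights have *profile $W$ and average degree $d>0$* if, as $n\to\infty$, we have $\overline w\to d$ and the empirical distribution of the $w_u/\overline w$ converges weakly to that of $W$. This includes all power laws with exponent $\beta>2$. The constant profile $W=1$ gives $G_{n,p}$ with a planted partition.

The partition is *recoverable* if some randomized procedure, given $G$ and the parameters, outputs a set $S\subseteq V$ with
$$\limsup_{n\to\infty}\ \frac1n\,\mathbf E\Big[\max_i\big|\,|S\cap V_i|-\pi_i|S|\,\big|\Big]>0 .$$
As in [6], the expected degrees are part of the input. The running time is unrestricted.

Let $\Delta=\max d_{ij}$ and $\kappa(W)=\mathbf E[W^2]\in[1,\infty]$. Let $\lambda>0$ be the largest absolute value of an eigenvalue of the stochastic matrix $P=(d_{ij}\pi_j)$ on the space $\{\varphi:\sum_i\pi_i\varphi(i)=0\}$. The next lemma is proved in Subsection 6.4.

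**Lemma 1.** *For every profile $W$ there is a number $d^*(W)$ with the following properties.*

1. *For all weights with profile $W$ and average degree $d$, the partition is recoverable if $d>d^*(W)$ and is not recoverable if $d<d^*(W)$.*
2. $1/(\Delta^2\kappa(W))\le d^*(W)\le 1/(\lambda^2\kappa(W))$.

The upper bound in item 2 is the classical Kesten–Stigum bound [16]. The threshold of $G_{n,p}$ is $d^*(1)$.

### 1.2 Motivation and related literature

The algorithm of [6] rescales the adjacency matrix so that its entries have the same means as in $G_{n,p}$. It requires $w_u\ge\varepsilon\overline w$, and the average degree needed in its analysis grows as $\varepsilon$ shrinks. For large degrees some loss is unavoidable: the optimal error rate is roughly an average of terms $\exp(-cw_u)$, which is smallest for equal weights [10]. It is therefore natural to ask whether unequal degrees also delay the point at which the partition first becomes visible.

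For $G_{n,p}$ this point was predicted in [9]. For two symmetric classes it is the Kesten–Stigum bound [18, 20, 21]. The same holds for three and four symmetric classes of large degree [22] and, by a recent preprint, for three symmetric classes of any degree [23]. Above the Kesten–Stigum bound there are efficient algorithms [2, 25]. For many classes, however, $d^*(1)$ lies far below it [2, 4]. For symmetric disassortative models, $d^*(1)$ is given by an infinite-dimensional variational problem [8].

Gulikers, Lelarge and Massoulié [13, 14] determine the threshold for two symmetric classes with unequal weights, under tail conditions. It equals $1/(\lambda^2\kappa(W))$, which answers our question in that case. For more classes they give an impossibility bound [13], which for planted 3-colouring reads $d\,\kappa(W)\le2$. The variational formula of [8] is extended to prescribed degree distributions in [7], under a convexity hypothesis that excludes assortative models. For dense graphs, Guionnet, Ko, Krzakala and Zdeborová [12] compute the mutual information and relate the threshold to the operator norm of the variance profile.

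We know of no earlier comparison between the thresholds of different degree sequences outside the cases where the threshold is explicit.

### 1.3 Techniques and results

We write $W\preceq W'$ if $\mathbf E[\phi(W)]\le\mathbf E[\phi(W')]$ for all convex $\phi$. This is the *convex order*. For weight sequences with equal sums it is majorization. By Jensen's inequality, $1\preceq W$ for every profile.

**Theorem 2.** *Let $D$ and $\pi$ be arbitrary and $W\preceq W'$. Then $d^*(W')\le d^*(W)$. If $W$ and $W'$ have different distributions and $\kappa(W)<\infty$, then*
$$d^*(W')<d^*(W).$$
*In particular, $d^*(W)<d^*(1)$ for every non-constant profile $W$.*

The moment condition is necessary, since both thresholds are $0$ if $\kappa(W)=\infty$.

To measure the gain, let
$$m(W)=\sup_A\frac{\mathbf E[W\cdot 1_{W\in A}]^2}{\mathbf{Pr}[W\in A]},$$
where $A$ ranges over the Borel sets of positive probability. Then $1\le m(W)\le\kappa(W)$. For bounded weights, $d\cdot m(W)$ is asymptotically the largest average row sum of a principal submatrix of $(w_uw_v/(\overline wn))$, and $d\cdot\kappa(W)$ is the spectral radius of this matrix.

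We call $D$ *disassortative* if $\mathbf 1\mathbf 1^t-D$ is positive semidefinite. An example is *planted $k$-colouring*, where $\pi$ is uniform, $d_{ii}=0$ and $d_{ij}=k/(k-1)$ for $i\neq j$.

**Theorem 3.** *Let $W$ be any profile.*

1. *For every $D$ we have $d^*(W)\le d^*(1)/m(W)$.*
2. *For disassortative $D$ we have $d^*(W)\ge d^*(1)/\kappa(W)$.*

So for disassortative $D$, unequal degrees never increase the ratio between the Kesten–Stigum bound and the true threshold. If that bound is exact for $G_{n,p}$, it is exact for every profile. Together with [23] this gives the following.

**Corollary 4.** *Let $k=3$, let $\pi$ be uniform, and let $d_{ii}=a$ and $d_{ij}=b$ for $i\ne j$, where $0\le a<b$. Then $d^*(W)=1/(\lambda^2\kappa(W))$ for every profile. For planted 3-colouring, $d^*(W)=4/\mathbf E[W^2]$.*

This is the only result that depends on the preprint [23]. It shows that item 2 of Theorem 3 can be an equality. The next theorem shows that item 1 is sharp as well, and that the hypothesis of item 2 cannot be dropped.

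**Theorem 5.**

1. *Fix $W$ with $\kappa(W)<\infty$. For planted $k$-colouring, as $k\to\infty$,*
$$d^*(W)=(1+o(1))\cdot\frac{2k\ln k}{m(W)}.$$
2. *For every $\varepsilon>0$ there are $D$, $\pi$ and a two-valued profile $W$ with $d^*(W)\le\varepsilon\cdot d^*(1)/\kappa(W)$.*

For example, the Pareto profile with density proportional to $x^{-\beta}$, $\beta>3$, has $m(W)=1$ and $\kappa(W)=(\beta-2)^2/((\beta-1)(\beta-3))$. For $\beta=4$ it lowers the threshold of 3-colouring from $4$ to $3$. For $k$ colours it lowers the threshold too, but by a factor that tends to $1$.

We never compute the threshold. Instead we study the divergence between the planted graph and the graph with no partition. This divergence is convex in each single weight, which gives the weak inequality of Theorem 2. For strictness we show that one quantity bounds both the gain from spreading a weight and the loss from shrinking it. Thus a fixed loss of average degree can be paid for, however close to the threshold we are.

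Section 2 sets this up. Sections 3, 4 and 5 prove Theorems 2, 3 and 5, and Section 6 proves the lemmas.

## 2 Basic facts

### 2.1 Notation

1. $\|\cdot\|$ and $\|\cdot\|_1$ are the $l_2$- and $l_1$-norm of the entries of a vector or matrix.
2. $\mathrm{KL}$ is the Kullback–Leibler divergence and $I$ is the mutual information, both with natural logarithms.
3. $\Lambda(x)=x\ln x-x+1\ge0$ and $h=\sum_{i,j}\pi_i\pi_j\Lambda(d_{ij})$.
4. We rescale the weights to $y_u=w_u/\sqrt{\overline w}$. The *rate* of the pair $\{u,v\}$ is $s_{uv}=y_uy_v/n$.
5. For an integrable $Y\ge0$ we write $y\to Y$ if the empirical distribution of the $y_u$ converges weakly to that of $Y$ and their mean converges to $\mathbf E[Y]$. The $y_u$ are then uniformly integrable, and $\max y_u=o(n)$. Weights with profile $W$ and average degree $d$ have $y\to\sqrt d\,W$.
6. Positive constants $c,C$ may depend on $D$ and $\pi$ and may change from line to line.

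### 2.2 Poisson observations

Let $\omega$ be a random variable with finitely many values, and let $\mathcal D$ be any data about $\omega$. For $e$ in a finite set, let $s_e\ge0$ and $a_e=a_e(\omega)\in[0,\Delta]$. Given $\omega$ and $\mathcal D$, let the $A_e$ be independent with distribution $\mathrm{Po}(s_ea_e)$. Let $Q$ be the product of the distributions $\mathrm{Po}(s_e)$, and put
$$K(s\mid\mathcal D)=\mathbf E\big[\mathrm{KL}(\mathbf{Pr}[A\in\cdot\mid\mathcal D]\,\|\,Q)\big].$$
The following identities are standard.

**Fact 6.**

1. $K(s\mid\mathcal D)=\sum_es_e\mathbf E[\Lambda(a_e)]-I(\omega;A\mid\mathcal D)$.
2. $\partial K/\partial s_e=\mathbf E\big[\Lambda(\mathbf E[a_e\mid\mathcal D,A])\big]$, *which lies between $0$ and $\mathbf E[\Lambda(a_e)]$.*
3. *If $\mathcal L_a$ is the density of $\prod_e\mathrm{Po}(s_ea_e)$ with respect to $Q$, then* $\mathbf E_Q[\mathcal L_a\mathcal L_{a'}]=\exp\big(\sum_es_e(a_e-1)(a'_e-1)\big)$.

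*Proof.* Item 1 follows from $\mathrm{KL}(\mathrm{Po}(sa)\|\mathrm{Po}(s))=s\Lambda(a)$, and item 3 is a direct calculation. Raising $s_e$ by $\delta$ amounts to one further observation with distribution $\mathrm{Po}(\delta a_e)$. By the chain rule, $K$ grows by
$$\sum_{j\ge0}\frac{e^{-\delta}\delta^j}{j!}\,\mathbf E\Big[\Lambda\big(\mathbf E[a_e^je^{-\delta(a_e-1)}\mid\mathcal D,A]\big)\Big].$$
The terms with $j\ne1$ sum to $O(\delta^2)$. This gives the derivative, and Jensen's inequality gives the upper bound. □

The *Poisson graph* with rates $s=(s_{uv})$ has $\mathrm{Po}(s_{uv}d_{\psi(u)\psi(v)})$ edges between $u\ne v$. We write $K(s)$ for its divergence without further data, and $K(y)$ if $s_{uv}=y_uy_v/n$. Let $K_n(Y)=\mathbf E[K(y)]$, where $y_1,\dots,y_n$ are independent copies of $Y$. By Fact 6,
$$0\le K_n(Y)-K_n(Y')\le hn\cdot\mathbf E[Y]\cdot\mathbf E[Y-Y']\qquad\text{if }0\le Y'\le Y.\tag{2}$$
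We will prove Lemma 1 for the number
$$d^*(W)=\sup\{d\ge0:\ K_n(\sqrt d\,W)=o(n)\}.\tag{3}$$

In a *mixed graph* $H$, each pair is treated either as in $G$ or as in the Poisson graph. In line with item 1 of Fact 6, we put $K(H)=h\sum_{u<v}s_{uv}-I(\psi;H)$.

**Lemma 7.** *Let $H$ be a mixed graph with rates $y_uy_v/n$. If the $y_u$ are bounded, then $K(H)=K(y)+O(\ln n)$. If $y\to Y$, then $K(H)=K_n(Y)+o(n)$.*

### 2.3 The idea of the comparison

We look at the contribution of a single vertex. Let $V'$ be a set of vertices with independent labels drawn from $\pi$, and let $\mathcal D$ be any data about these labels. Let $q_v\ge0$ for $v\in V'$, and put $B=\sum_vq_v$.

A *star of weight $y$* consists of a new vertex with an independent hidden label $\iota\sim\pi$, joined to each $v\in V'$ by $\mathrm{Po}(yq_vd_{\iota\psi(v)})$ edges. Its divergence is
$$f(y)=K(yq\mid\mathcal D).$$

Given $\mathcal D$, let $\psi'$ be a conditionally independent copy of $\psi$. Put $x_v(i)=d_{i\psi(v)}-1$ and $x'_v(i)=d_{i\psi'(v)}-1$, and define
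$$R_{ij}=\sum_vq_vx_v(i)x'_v(j),\qquad X=\sum_{i,j}\pi_i\pi_j\mathbf E[R_{ij}^2],\qquad \nu=\sum_{i,j}\pi_i\pi_j\mathbf E\big[\mathrm{Var}(R_{ij}\mid\mathcal D)\big].$$

**Lemma 8.**

1. *The function $f$ is convex, $f(0)=0$, and $0\le f'\le hB$.*

*Moreover, for every $M$ there are $c_M,C_M>0$ such that the following holds if $B\le M$ and $0\le y\le y'\le M$.*

2. $f'(y')-f'(y)\ge(y'-y)\cdot(c_MX-C_M\|q\|)$.
3. $f(y)\le C_0y^2X+C_M\sqrt\nu$, *where $C_0=1/(2\min_i\pi_i^2)$.*

Item 1 says that repeated observations have diminishing returns. It matters that only one weight varies, because in all the rates jointly the mutual information need not be concave [17]. Items 2 and 3 say that the curvature and the size of $f$ are both of order $X$. We do not know how large $X$ is near the threshold, but it will cancel.

## 3 Proof of Theorem 2

Fix all $y_v$ with $v\ne u$. By the chain rule, $K(y)$ is the sum of a term not depending on $y_u$ and of $f(y_u)$. Here $V'=V\setminus\{u\}$, $q_v=y_v/n$, and $\mathcal D$ is the Poisson graph on $V'$. So $K(y)$ is convex in each coordinate. Replacing the independent coordinates one at a time, we get for every $n$
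$$K_n(Y)\le K_n(Y')\qquad\text{if }Y\preceq Y'.\tag{4}$$
By (3) this proves $d^*(W')\le d^*(W)$.

Now let the distributions differ and let $\kappa(W)<\infty$. By Lemma 1 we have $0<d^*(W)<\infty$. We may assume $\kappa(W')<\infty$, since otherwise $d^*(W')=0$. We will find $\eta\in(0,1)$ such that for every $\theta>0$ with $d^*(W)<\theta^2\le2d^*(W)$,
$$K_n((1-\eta)\theta W')\ge K_n(\theta W)-o(n).\tag{5}$$
As $K_n(\theta W)$ is not $o(n)$, this gives $d^*(W')\le(1-\eta)^2\theta^2$. Letting $\theta^2\downarrow d^*(W)$ then finishes the proof.

**Revealing a few labels.** To make $\nu$ small we use the pinning technique of [19, 24], see also [8]. Let $t=\lceil\sqrt n\rceil$ and choose $T$ uniformly from $\{0,\dots,t-1\}$. Let $\Pi$ consist of $T$ independent uniform vertices and their labels. By item 1 of Fact 6,
$$|K(y\mid\Pi)-K(y)|\le t\ln k.$$
So it suffices to prove (5) for $K(y\mid\Pi)$.

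For $u=1,\dots,n$ in turn, we change the distribution of $y_u$ from that of $Y_0=\theta W$ to that of $Y_1=(1-\eta)\theta W'$. We show that each step lowers $\mathbf E[K(y\mid\Pi)]$ by at most $o(1)$, uniformly in $u$.

Condition on the $y_v$ with $v\in V'=V\setminus\{u\}$, and put $q_v=y_v/n$. Define $\Pi'$ like $\Pi$, but with vertices drawn from $V'$. The chosen vertices can be coupled to agree with probability at least $1-t/n$. Let $\mathcal D$ consist of $\Pi'$ and the Poisson graph on $V'$, and let $f$ be the corresponding function.

For any choice of the revealed vertices, the edges at $u$ contribute between $0$ and $hBy_u$ to the divergence. Hence their contribution to $K(y\mid\Pi)$ differs from $f(y_u)$ by at most $hBy_ut/n$. This has expectation $o(1)$. It remains to bound $\mathbf E[f(Y_1)]-\mathbf E[f(Y_0)]$ from below.

**The error terms.** Let $L=n^{1/16}$, and let $\varepsilon_n\to0$ slowly enough. By the law of large numbers and Markov's inequality, with probability $1-o(1)$ uniformly in $u$,
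$$B\le2\theta\qquad\text{and}\qquad\sum_{v:\,y_v>L}q_v\le\varepsilon_n.\tag{6}$$
We always have $|\mathbf E[f(Y_1)]-\mathbf E[f(Y_0)]|\le hB\theta$, and $B-\mathbf E[B]\to0$ in $L^1$. So the weights violating (6) contribute $o(1)$, and we assume (6) from now on. Then $\|q\|^2\le(L/n+\varepsilon_n)B=o(1)$.

Let $z_1,z_2,\dots$ be independent uniform vertices of $V'$. Condition on these vertices and on the Poisson graph on $V'$. For every $v\in V'$ the chain rule gives
$$\sum_{j=0}^{t-1}I\big(\psi(v);\psi(z_{j+1})\mid\psi(z_1),\dots,\psi(z_j)\big)\le\ln k.$$
Thus the average of $I(\psi(v);\psi(z)\mid\mathcal D)$ over all $v,z\in V'$ is at most $(\ln k)/t$.

Let $\delta_{vz}$ be the expected total variation distance between the distribution of $(\psi(v),\psi(z))$ given $\mathcal D$ and the product of its marginals. Expanding the variance of $R_{ij}$ and using Pinsker's inequality, we obtain
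$$\nu\le C\sum_{v,z}q_vq_z\delta_{vz}\le C\Big(L^2\sqrt{(\ln k)/t}+2B\varepsilon_n\Big)=o(1).$$

**The gain from spreading.** Let $g(x)=\mathbf E[(W'-x)_+]-\mathbf E[(W-x)_+]$. This function is continuous and non-negative. It is not identically $0$, because the distributions differ. So $g\ge\gamma>0$ on some interval $[x_1,x_2]$ with $0<x_1<x_2$.

Put $M=\sqrt{2d^*(W)}\cdot\max\{2,x_2\}$. We have $f(y)=f'(0)y+\int_0^\infty(y-x)_+\,df'(x)$ and $\mathbf E[W]=\mathbf E[W']$. Items 1 and 2 of Lemma 8 therefore give
$$\mathbf E[f(\theta W')]-\mathbf E[f(\theta W)]=\int_0^\infty\theta\, g(x/\theta)\,df'(x)\ge c_1\theta^2X-o(1).\tag{7}$$
Here $c_1=c_M\gamma(x_2-x_1)$ depends neither on $\theta$ nor on $\eta$.

**The loss from shrinking.** By convexity,
$$f(y)-f((1-\eta)y)\le\eta yf'(y)\le\eta f(2y).$$
We bound $f$ by item 3 of Lemma 8 on $[0,M']$ and by item 1 beyond $M'$. This yields
$$\mathbf E[f(2\theta W')]\le4C_0\theta^2\kappa(W')X+C_{M'}\sqrt\nu+hB\cdot\mathbf E[2\theta W'\cdot 1_{2\theta W'>M'}].$$
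Letting $M'\to\infty$ slowly with $n$, we get
$$\mathbf E[f(\theta W')]-\mathbf E[f(Y_1)]\le4\eta C_0\kappa(W')\theta^2X+o(1).\tag{8}$$

Choose $\eta=\min\{1/2,\ c_1/(4C_0\kappa(W'))\}$. Since $X\ge0$, (7) and (8) give $\mathbf E[f(Y_1)]\ge\mathbf E[f(Y_0)]-o(1)$. Summing over the $n$ steps proves (5). □

## 4 Proof of Theorem 3 and Corollary 4

### 4.1 The first item of Theorem 3

Let $d\cdot m(W)>d^*(1)$ and $Y=\sqrt d\,W$. Choose $A$ such that $p=\mathbf{Pr}[W\in A]$ and $\bar y=\mathbf E[Y\mid W\in A]$ satisfy $p\bar y^2>d^*(1)$. By Jensen's inequality, $\bar y\cdot1_{W\in A}\preceq Y\cdot1_{W\in A}$. So (2), (4) and Lemma 7 give
$$K_n(Y)\ge K_n(Y\cdot1_{W\in A})\ge K_n(\bar y\cdot1_{W\in A})=K_{\lfloor pn\rfloor}(\sqrt p\,\bar y)+o(n).$$
The right-hand side is not $o(n)$. Hence $d\ge d^*(W)$. □

### 4.2 The second item of Theorem 3

We interpolate between the given graph and a disjoint union of copies of the planted $G_{n,p}$. The method is that of Guerra and Toninelli [11], used for planted models in [1, 8].

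First we show that for any distribution $\langle\cdot\rangle$ on labellings, the $n\times n$ matrix
$$\Gamma_{uv}=\Lambda(\langle d_{\psi(u)\psi(v)}\rangle)$$
is positive semidefinite. The matrix $b_{uv}=(1-\langle d_{\psi(u)\psi(v)}\rangle)/\Delta$ is positive semidefinite because $D$ is disassortative. For $0\le t\le1$ we have
$$(1-t)\ln(1-t)+t=\sum_{j\ge2}\frac{t^j}{j(j-1)}.$$
Substitute $t=1-x/\Delta$ and subtract the tangent at $x=1$. With $t_0=1-1/\Delta\geq0$ and $b=(1-x)/\Delta$, this gives for $0\le x\le\Delta$
$$\Lambda(x)=\Delta\sum_{j\ge2}\frac{(t_0+b)^j-t_0^j-jt_0^{j-1}b}{j(j-1)}.$$
Each summand is a polynomial in $b$ with non-negative coefficients. The claim follows from the Schur product theorem.

Now let $d\kappa(W)<d^*(1)$ and $Y=\sqrt d\,W$. We must show $K_n(Y)=o(n)$. By (2) it suffices to treat finite-valued variables below $Y$. So we assume that $Y$ takes $r<\infty$ values and that $\mathbf E[Y^2]<d^*(1)$.

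Take $y\to Y$ with these values. Let $U_1,\dots,U_r$ be the level sets of $y$, and let $\rho=\|y\|^2/n$, which tends to $\mathbf E[Y^2]$. Define $s'_{uv}=\rho/|U_j|$ if $u$ and $v$ lie in the same set $U_j$, and $s'_{uv}=0$ otherwise.

The matrix $s'$ is $\rho$ times the projection onto the vectors that are constant on each $U_j$. The matrix $s=yy^t/n$ is $\rho$ times the projection onto one such vector. Thus $s'-s$ is positive semidefinite.

By Fact 6, the derivative of $K$ along the segment from $s$ to $s'$ is
$$\sum_{u<v}(s'_{uv}-s_{uv})\,\mathbf E[\Gamma_{uv}]\ \ge\ \tfrac12\mathbf E\big[\mathrm{tr}((s'-s)\Gamma)\big]-C\cdot\mathrm{tr}(s')\ \ge\ -Cr\rho,$$
where $\Gamma$ is formed with the posterior distribution at the current rates. Therefore
$$K(y)\le K(s')+O(1)=\sum_{j=1}^rK_{|U_j|}(\sqrt\rho)+O(1)=o(n).$$
Lemma 7 completes the proof. □

### 4.3 Proof of Corollary 4

We use the following result of [23, Section 1.4]. Take three uniform classes, with edge probability $\alpha/n$ within classes and $\beta/n$ between them, where $\alpha,\beta>0$ and $\alpha+2\beta>3$. If $(\alpha-\beta)^2\le3(\alpha+2\beta)$, then for every estimator the expected fraction of correct labels, maximized over permutations of the labels, tends to $1/3$.

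In our notation $a+2b=3$ and $\lambda=(b-a)/3$, and the condition reads $d\lambda^2\le1$. A set $S$ witnessing recoverability would contradict this result: give all of $S$ one label and label the other vertices at random. So $d^*(1)\ge1/\lambda^2$ when $a>0$.

For $a=0$, let $d<4$ and add independent $\mathrm{Po}(\varepsilon d/n)$ edges to every pair of the Poisson graph. The result is the Poisson graph of average degree $(1+\varepsilon)d$ for the positive matrix $D_\varepsilon=(D+\varepsilon\mathbf 1\mathbf 1^t)/(1+\varepsilon)$. Its parameters are $\lambda_\varepsilon=\lambda/(1+\varepsilon)$ and $h_\varepsilon$, say. By the case $a>0$, its divergence is $o(n)$.

The added edges cannot increase the mutual information. Item 1 of Fact 6 thus gives
$$K_n(\sqrt d)\le\big(h-(1+\varepsilon)h_\varepsilon\big)\,dn/2+o(n).$$
As $h_\varepsilon\to h$ for $\varepsilon\to0$, we get $d^*(1)\ge4=1/\lambda^2$.

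Finally, $\mathbf 1\mathbf 1^t-D$ is $b-a$ times a projection, so $D$ is disassortative. Theorem 3 gives $d^*(W)\ge1/(\lambda^2\kappa(W))$, and Lemma 1 gives the reverse inequality. □

## 5 Proof of Theorem 5

For a $k\times k$ matrix $N$ let
$$\Phi(N)=\frac12\sum_{i,j,i',j'}(d_{ij}-1)(d_{i'j'}-1)N_{ii'}N_{jj'}.$$
By (1), adding a matrix of the form $\pi z^t$ to $N$ does not change $\Phi(N)$. A *coupling* is a probability distribution $\alpha$ on pairs of labels with both marginals equal to $\pi$. We abbreviate
$$\mathrm{KL}(\alpha)=\mathrm{KL}(\alpha\,\|\,\pi\pi^t)=\sum_{i,j}\pi_i\pi_j\,\Lambda\Big(\frac{\alpha_{ij}}{\pi_i\pi_j}\Big).$$
The next lemma is a weighted form of the second moment condition of [3, 4].

**Lemma 9.** *Suppose that $\Phi(\mathbf E[Y\alpha])\le\mathbf E[\mathrm{KL}(\alpha)]$ for every function $\alpha=\alpha(Y)$ that takes finitely many values, all of them couplings. Then $K_n(Y)=o(n)$.*

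We write $\beta=\alpha-\pi\pi^t$ and estimate the summands of $\mathrm{KL}(\alpha)$ by the elementary bounds
$$r\Lambda(x/r)\ge x\big(\ln(x/r)-1\big)\qquad\text{and}\qquad r\Lambda(x/r)\ge\frac{(x-r)^2}{2\max\{x,r\}}.\tag{9}$$

### 5.1 The first item of Theorem 5

Here $h=\ln(k/(k-1))\ge1/k$. Fact 6 gives $K_n(\sqrt d)\ge hd(n-1)/2-n\ln k$, so $d^*(1)\le2k\ln k$. The upper bound now follows from Theorem 3.

For the lower bound, fix $0<\varepsilon<1/2$. Let $d=(1-2\varepsilon)\cdot2k\ln k/m(W)$ and $Y=\sqrt d\,W$. Let $\alpha$ be as in Lemma 9 and put $\Xi=\mathbf E[\mathrm{KL}(\alpha)]$. The rows and columns of $\beta$ sum to $0$, and so
$$\Phi(\mathbf E[Y\alpha])=\frac12\Big(\frac k{k-1}\Big)^2\big\|\mathbf E[Y\beta]\big\|^2 .$$
Split $\beta=\beta^++\beta^-$, where $\beta^+$ keeps the entries with $\alpha_{ij}\ge k^{-1-\varepsilon}$ and $\beta^-$ keeps the others. By (9), for large $k$,
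$$\|\beta^+\|_1\le\frac{\mathrm{KL}(\alpha)}{(1-\varepsilon)\ln k-1},\qquad\|\beta^-\|^2\le2k^{-1-\varepsilon}\,\mathrm{KL}(\alpha).$$

Every function $g=g(W)$ with values in $[0,1]$ satisfies
$$\mathbf E[Wg]=\int_0^1\mathbf E[W\cdot 1_{g>t}]\,dt\le\int_0^1\sqrt{m(W)\,\mathbf{Pr}[g>t]}\,dt\le\sqrt{m(W)\,\mathbf E[g]}.$$
Since $\alpha_{ij}\le1/k$, we may apply this to $g=k\beta^+_{ij}$. Summing over $i,j$ gives, as $k\to\infty$,
$$\big\|\mathbf E[Y\beta^+]\big\|^2\le\frac{d\,m(W)}k\,\mathbf E\|\beta^+\|_1\le\Big(\frac{2(1-2\varepsilon)}{1-\varepsilon}+o(1)\Big)\,\Xi .$$
By the Cauchy–Schwarz inequality,
$$\big\|\mathbf E[Y\beta^-]\big\|^2\le2d\,\kappa(W)\,k^{-1-\varepsilon}\,\Xi=o(1)\cdot\Xi.$$
Hence $\Phi(\mathbf E[Y\alpha])\le\Xi$ for all large $k$, uniformly in $\alpha$. Lemma 9 gives $d^*(W)\ge d$. □

### 5.2 The second item of Theorem 5

Fix $0<p\le1/4$, and let $l$ be large in terms of $p$. We use $k=2l$ labels $(1,a)$ and $(2,a)$, where $1\le a\le l$. The first coordinate is the *side* and the second is the *colour*. Let $\pi_{(1,a)}=p/l$ and $\pi_{(2,a)}=(1-p)/l$.

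Two labels on the same side have density $1$. Two labels on different sides have density $0$ if their colours agree, and $l/(l-1)$ otherwise. Then (1) holds.

**Equal weights.** Let $\alpha$ be a coupling. Split $\beta$ into four $l\times l$ blocks according to the sides, and let $F$ be the projection of $\mathbb R^l$ onto $\mathbf 1^\perp$. With the entrywise inner product,
$$\Phi(\alpha)=\Big(\frac l{l-1}\Big)^2\Big(\langle F\beta^{11}F,\beta^{22}\rangle+\langle F\beta^{12}F,\beta^{21}\rangle\Big).$$
The entries of $\beta^{11}$ and $\beta^{12}$ have absolute value at most $p/l$. So those of $F\beta^{11}F$ and $F\beta^{12}F$ have absolute value at most $4p/l$.

Split $\beta=\beta^++\beta^-$ according to whether $\alpha_{ij}\ge l^{-3/2}$. We have $\pi_i\pi_j\le l^{-2}$ and $\alpha_{ij}\le1/l$, so (9) gives
$$\|\beta^+\|_1\le\frac{3\,\mathrm{KL}(\alpha)}{\ln l},\qquad\|\beta^-\|^2\le2l^{-3/2}\,\mathrm{KL}(\alpha),\qquad\|\beta\|^2\le\frac{2\,\mathrm{KL}(\alpha)}l.$$
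We apply this splitting to the second argument of both inner products and obtain
$$\Phi(\alpha)\le\Big(\frac l{l-1}\Big)^2\Big(\frac{12p}{l\ln l}+2l^{-5/4}\Big)\mathrm{KL}(\alpha)\le\frac{13p}{l\ln l}\,\mathrm{KL}(\alpha).$$
By Lemma 9, $d^*(1)\ge l\ln l/(13p)$.

**Two weights.** Let $x^2=7l\ln l/\sqrt p$. Give $\lfloor pn\rfloor$ *heavy* vertices the value $y_u=x/\sqrt p$, and give the remaining *light* vertices the value $y_u=x$. The resulting profile $W$ and average degree $d$ satisfy $d\kappa(W)\le2x^2$.

Let $\tau$ record the side of every vertex, the colour of every heavy vertex, and the colour of every vertex on side 1. Its entropy is at most $n(\ln2+2p\ln l)\le3pn\ln l$. By Fact 6 and Jensen's inequality,
$$K(y)\ge K(y\mid\tau)-3pn\ln l,\qquad K(y\mid\tau)\ge\sum_{u<v}s_{uv}\,\mathbf E\big[\Lambda(\mathbf E[d_{\psi(u)\psi(v)}\mid\tau])\big].$$

There are $(1+o(1))p(1-p)n^2$ pairs consisting of a heavy and a light vertex. Each has rate $x^2/(\sqrt p\,n)$. With probability $p(1-p)$, the heavy vertex is on side 2 and the light one is on side 1. Then $\tau$ determines both labels, and $\Lambda$ has conditional mean $\ln(l/(l-1))\ge1/l$. Since $(1-p)^2>1/2$, for large $n$ we get
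$$K(y)\ge\frac{x^2p^{3/2}}{2l}\,n-3pn\ln l=\frac{pn\ln l}2 .$$
By Lemma 7, $d^*(W)\le d$. Therefore
$$d^*(W)\,\kappa(W)\le\frac{14\,l\ln l}{\sqrt p}\le182\sqrt p\cdot d^*(1).$$
As $p$ can be arbitrarily small, the claim follows. □

In this example $P$ has non-trivial eigenvalues of both signs. We leave open whether item 2 of Theorem 3 holds when all of them are non-negative.

## 6 Technical lemmas

### 6.1 Proof of Lemma 7

If the $y_u$ are bounded, all edge probabilities are $O(1/n)$. The Bernoulli and the Poisson variable of a pair can then be coupled so that their difference has expected absolute value $O(n^{-2})$. This difference has entropy $O(n^{-2}\ln n)$. Summing over all pairs shows that the mutual informations differ by $O(\ln n)$.

Now let $y\to Y$. In either version, a single pair carries information at most $Cs_{uv}$ about $\psi$. For a Poisson pair this is Fact 6. For a Bernoulli pair with $s_{uv}\le1/2$, the $\chi^2$-divergence from the Bernoulli distribution with mean $s_{uv}$ is at most $2\Delta^2s_{uv}$. For $s_{uv}>1/2$ we use the bound $\ln2$.

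The pairs are independent given $\psi$. So deleting all pairs that contain a vertex with $y_u>L$ changes the mutual information by at most $C$ times their total rate. This is at most $\varepsilon_Ln$, where $\varepsilon_L\to0$ as $L\to\infty$. With the bounded case we get $K(H)=K(y)+o(n)$.

Finally, let $\tilde y$ consist of independent copies of $Y$. Almost surely $\tilde y\to Y$, and hence $\|y-\tilde y\|_1=o(n)$ after sorting both vectors. By Fact 6, the mutual informations of the two Poisson graphs differ by $o(n)$. Both lie in $[0,n\ln k]$, so the same holds in expectation. The total rate of $y$ and the expected total rate of $\tilde y$ are both $\mathbf E[Y]^2n/2+o(n)$. Thus $K(y)=K_n(Y)+o(n)$. □

### 6.2 Proof of Lemma 8

**Item 1.** Put $a_v=d_{\iota\psi(v)}=1+x_v(\iota)$. Realize the stars of all weights as one process $A(y)$, in which edges to $v$ arrive at rate $q_va_v$. The current counts are sufficient for the past of the process. So $\hat a_v(y)=\mathbf E[a_v\mid\mathcal D,A(y)]$ is a martingale in $y$. By Fact 6,
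$$f'(y)=\sum_vq_v\,\mathbf E[\Lambda(\hat a_v(y))]\in[0,hB].$$
Since $\Lambda(x)-x^2/(2\Delta)$ is convex on $[0,\Delta]$, we have
$$f'(y+\delta)-f'(y)\ge\frac1{2\Delta}\sum_vq_v\,\mathbf E\big[(\hat a_v(y+\delta)-\hat a_v(y))^2\big]\ge0.\tag{10}$$

**Item 2.** Let $\mathbf E_0$ and $\mathrm{Cov}_0$ refer to the distribution of $(\iota,\psi)$ given $\mathcal D$ and $A(y)=0$. Consider the event that $A(y)=0$ and that $A(y+\delta)$ consists of a single edge to $z$. Given $\mathcal D$, it has probability at least
$$e^{-M^2\Delta}\,\delta q_z\,\mathbf E_0[a_z]\,(1-O(\delta)).$$
On this event the increment of $\hat a_v$ tends to $\mathrm{Cov}_0(a_v,a_z)/\mathbf E_0[a_z]$ as $\delta\to0$. (If $\mathbf E_0[a_z]=0$, the covariance vanishes and we ignore $z$.) By (10) and Fatou's lemma,
$$\liminf_{\delta\downarrow0}\frac{f'(y+\delta)-f'(y)}\delta\ge\frac{e^{-M^2\Delta}}{2\Delta^2}\,\mathbf E\Big[\sum_{v,z}q_vq_z\,\mathrm{Cov}_0(a_v,a_z)^2\Big].\tag{11}$$

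Conditioning on $A(y)=0$ reweights the distribution given $\mathcal D$ by a factor proportional to $e^{-yb}$, where $b=\sum_vq_vx_v(\iota)$ and $|b|\le\Delta M$. Hence
$$\big|\mathrm{Cov}_0(a_v,a_z)-\mathrm{Cov}(a_v,a_z\mid\mathcal D)\big|\le C_M\,\mathbf E\big[|b|\ \big|\ \mathcal D\big].$$
Given $\iota$, the $x_v(\iota)$ are independent, and they have mean $0$ by (1). So $\mathbf E|b|\le\Delta\|q\|$.

By (1) we also have $\sum_i\pi_ix_v(i)=0$. Therefore
$$\mathrm{Cov}(a_v,a_z\mid\mathcal D)=\sum_i\pi_i\,\mathbf E[x_v(i)x_z(i)\mid\mathcal D],$$
and consequently
$$\sum_{v,z}q_vq_z\,\mathrm{Cov}(a_v,a_z\mid\mathcal D)^2=\sum_{i,j}\pi_i\pi_j\,\mathbf E[R_{ij}^2\mid\mathcal D].$$
So the right-hand side of (11) is at least $c_MX-C_M\|q\|$. The increment of a non-decreasing function is at least the integral of its derivative. This proves item 2.

**Item 3.** We use $\mathrm{KL}\le\ln(1+\chi^2)$ and item 3 of Fact 6 to get
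$$f(y)\le\mathbf E\Big[\ln\sum_{i,j}\pi_i\pi_j\,\mathbf E[e^{yR_{ij}}\mid\mathcal D]\Big].$$
Let $r_{ij}=\mathbf E[R_{ij}\mid\mathcal D]$. Then $\sum_{i,j}\pi_i\pi_jr_{ij}=0$, so $\sum_{i,j}\pi_i\pi_je^{yr_{ij}}\ge1$. As $|R_{ij}|\le\Delta^2M$, it follows that
$$f(y)\le\mathbf E\Big[\ln\sum_{i,j}\pi_i\pi_je^{yr_{ij}}\Big]+C_M\sqrt\nu .$$
By Hoeffding's lemma, the logarithm is at most
$$\frac{y^2}2\max_{i,j} r_{ij}^2\le C_0y^2\sum_{i,j}\pi_i\pi_jr_{ij}^2.$$
Its expectation is at most $C_0y^2X$. □

### 6.3 Proof of Lemma 9

We start with an inequality that is also used for Lemma 1.

**Lemma 10.** *Let the $y_u$ be bounded, and let $\psi'$ be an independent sample from the distribution of $\psi$ given $G$. Put $N_{ij}=\frac1n\sum_uy_u\cdot1_{\psi(u)=i,\ \psi'(u)=j}$. Then*
$$K(y)+I(\psi;\psi')\le n\,\mathbf E[\Phi(N)]+O(\ln n).$$

*Proof.* Let $Q$ be the distribution of the graph with independent edges of probabilities $s_{uv}$. Let $\mathcal L_\psi$ be the density of $G$ given $\psi$ with respect to $Q$. Let $p(\psi)$ be the prior and $\mathcal L=\sum_\psi p(\psi)\mathcal L_\psi$.

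We have $\mathbf E[\ln\mathcal L_\psi]=h\sum_{u<v}s_{uv}+O(1)$. So Lemma 7 gives $\mathbf E[\ln\mathcal L]=K(y)+O(\ln n)$. Moreover, for fixed $\psi$ and $\psi'$,
$$\mathbf E_Q[\mathcal L_\psi\mathcal L_{\psi'}]=\prod_{u<v}\Big(1+\frac{s_{uv}}{1-s_{uv}}(d_{\psi(u)\psi(v)}-1)(d_{\psi'(u)\psi'(v)}-1)\Big)\le e^{n\Phi(N)+O(1)}.$$

The triple $(\psi,\psi',G)$ has distribution $p(\psi)p(\psi')\mathcal L_\psi\mathcal L_{\psi'}\mathcal L^{-1}Q$ on $\{\mathcal L>0\}$. Let $p(\psi,\psi')$ be the distribution of its first two components. Then
$$\mathbf E\Big[\mathcal L\cdot\frac{p(\psi,\psi')}{p(\psi)p(\psi')}\cdot e^{-n\Phi(N)}\Big]\le\sum_{\psi,\psi'}p(\psi,\psi')\,e^{-n\Phi(N)}\,\mathbf E_Q[\mathcal L_\psi\mathcal L_{\psi'}]=O(1).$$
Taking logarithms and applying Jensen's inequality proves the lemma. □

To prove Lemma 9, let $Y'$ be a finite-valued function of $Y$ with $0\le Y'\le Y$ and $\mathbf E[Y-Y']\le\varepsilon$. Take $y\to Y'$ with the same values. Let $n_t$ be the number of vertices with $y_u=t$, and let $\alpha_t$ be the empirical distribution of $(\psi(u),\psi'(u))$ on these vertices. Put $Z=\sum_tn_t\mathrm{KL}(\alpha_t)$.

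If $\psi$ and $\psi'$ were independent, each value of $(\alpha_t)_t$ would have probability at most $e^{-Z}$. There are polynomially many values, so $e^Z$ would have expectation $n^{O(1)}$. The variational formula for the divergence thus gives $I(\psi;\psi')\ge\mathbf E[Z]-O(\ln n)$. By Lemma 10,
$$\frac{K(y)}n\le\mathbf E\Big[\Phi\Big(\sum_t\frac{n_t}n\,t\,\alpha_t\Big)-\sum_t\frac{n_t}n\,\mathrm{KL}(\alpha_t)\Big]+o(1).$$

Both marginals of each $\alpha_t$ tend to $\pi$ in probability. By continuity and compactness, the limit superior of the right-hand side is at most the maximum of $\Phi(\mathbf E[Y'\alpha])-\mathbf E[\mathrm{KL}(\alpha)]$ over couplings $\alpha=\alpha(Y')$. By the hypothesis, this maximum is $O(\varepsilon)$. Lemma 7 and (2) give $\limsup K_n(Y)/n=O(\varepsilon)$, and $\varepsilon$ was arbitrary. □

### 6.4 Proof of Lemma 1

We define $d^*(W)$ by (3) and put $Y=\sqrt d\,W$.

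**Recovery above the threshold.** If $d>d^*(W)$, then $K(y)\ge cn$ for infinitely many $n$, by Lemma 7. By Fact 6 this remains true, with a smaller $c$, after all $y_u$ above a large constant $L$ are set to $0$. The corresponding graph is obtained from $G$ by deleting the edges at these vertices.

Sample $\psi'$ given this graph. Lemma 10 gives $\mathbf E[\Phi(N)]\ge c-o(1)$ for these $n$. Put $S_{j,t}=\{u:\psi'(u)=j,\ y_u>t\}$ and
$$\tilde N_{ij}=N_{ij}-\pi_i\sum_{i'}N_{i'j}=\frac1n\int_0^L\big(|S_{j,t}\cap V_i|-\pi_i|S_{j,t}|\big)\,dt.$$
Then $\Phi(N)=\Phi(\tilde N)\le CL\|\tilde N\|_1$. So the set $S_{j,t}$, with $j$ and $t\in[0,L]$ chosen uniformly at random, witnesses recoverability.

For the converse we prove a stronger statement.

**Lemma 11.** *Let $y\to Y$ with $\mathbf E[Y]>0$, and assume that $K_n(\sqrt{1+\eta}\,Y)=o(n)$ for some $\eta>0$. For every $M$ there is a constant $C$ such that the following holds for all $\varepsilon\in[0,1]$.*

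*Let $U$ consist of one or two vertices with $y_u\le M$. Let $\Pi$ reveal each label outside $U$ independently with probability $\varepsilon$. Then the distribution of $(\psi_{|U},G,\Pi)$ is within total variation distance $C\varepsilon^{1/4}+o(1)$ of one in which $\psi_{|U}$ has the same marginal and is independent of $(G,\Pi)$. The bound is uniform in $U$.*

*Proof.* We apply Subsection 2.3 with $V'=V\setminus U$, $q_v=y_v/n$ and $\mathcal D=(G-U,\Pi)$. Here $B=O(1)$ and $\|q\|=o(1)$.

Extend $G-U$ to a mixed graph $H$ by adding $\lfloor\eta n\rfloor$ new vertices $z$, whose values $y_z$ also converge to $Y$. All new pairs are Poisson, with rate equal to the product of the two values divided by $n$. By Lemma 7, both $K(H)$ and $K(G-U)$ are $o(n)$.

The stars from the new vertices to $V'$ and the pairs of new vertices are independent given all labels. By Fact 6 it follows that
$$I(\psi;H)\le I(\psi;G-U)+\varepsilon n\ln k+\sum_z\big(hBy_z-f(y_z)\big)+h\sum_{z<z'}\frac{y_zy_{z'}}n .$$
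Hence $\sum_zf(y_z)\le\varepsilon n\ln k+o(n)$. A positive fraction of the $y_z$ lie in a fixed compact subset of $(0,\infty)$. There, item 2 of Lemma 8 gives $f(y_z)\ge cX-o(1)$. So $X\le C\varepsilon+o(1)$.

Replace the edges of $G$ at $U$ by Poisson stars into $V'$, omitting the pair inside $U$ if there is one. This changes the distribution by $O(\|q\|^2+1/n)=o(1)$. Given $\mathcal D$ and $\psi_{|U}=(i_u)_{u\in U}$, item 3 of Fact 6 shows that the $\chi^2$-divergence of these stars from $Q$ is
$$\mathbf E\Big[\exp\Big(\sum_{u\in U}y_uR_{i_ui_u}\Big)\ \Big|\ \mathcal D\Big]-1.$$
This has expectation at most $C\sqrt X$. So the expected total variation distance from $Q$ is at most $CX^{1/4}$. Neither $Q$ nor $\mathcal D$ depends on $\psi_{|U}$, which proves the claim. It is uniform in $U$ because the argument applies to every sequence of sets $U$. □

**No recovery below the threshold.** Let $d<d^*(W)$ and apply Lemma 11 with $\varepsilon=0$. For any procedure $S$ and all $u\ne v$ with $y_u,y_v\le M$, we get
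$$\mathbf E\big[1_{u,v\in S}\,(1_{\psi(u)=i}-\pi_i)(1_{\psi(v)=i}-\pi_i)\big]=o(1).$$
Only $O(n/M)$ vertices have $y_u>M$. Summing over $u,v$ and letting $M\to\infty$ gives $\mathbf E[(|S\cap V_i|-\pi_i|S|)^2]=o(n^2)$. This completes the proof of item 1.

**The lower bound in item 2.** Let $\alpha$ be as in Lemma 9. By the inequalities of Cauchy–Schwarz and Pinsker,
$$\Phi(\mathbf E[Y\alpha])\le\frac{\Delta^2}2\,\mathbf E\big[Y\|\alpha-\pi\pi^t\|_1\big]^2\le\Delta^2d\,\kappa(W)\,\mathbf E[\mathrm{KL}(\alpha)].$$
So Lemma 9 applies whenever $\Delta^2d\,\kappa(W)\le1$.

**The upper bound in item 2.** We use the linear estimator of [16], which is known to tolerate erasures [15]. Suppose that $d<d^*(W)$ and $\lambda^2\mathbf E[Y^2]>1$. Replace $Y$ by $Y\cdot1_{Y\le L}$, with $L$ so large that $\rho=\mathbf E[Y^2]$ still satisfies $\rho\lambda^2>1$. By (2), the hypothesis of Lemma 11 still holds. Take bounded $y\to Y$ and a vertex $u$ with $y_u\to y_0>0$.

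The neighbourhood of $u$ of any fixed depth converges in distribution to a Galton–Watson tree, see [5]. The root has $\mathrm{Po}(y_0\mathbf E[Y])$ children. Every other vertex has a mixed Poisson number of children, with mean $\rho$ and finite variance. The labels form a Markov chain on the tree with transition matrix $P$, independently of its shape.

Let $P\varphi=\lambda'\varphi$, where $|\lambda'|=\lambda$ and $\varphi$ has mean $0$ and variance $1$ under $\pi$. On the tree, put
$$T=\frac1{\varepsilon(\rho\lambda')^\ell}\sum_z\varphi(\psi(z)),$$
where $z$ runs over the revealed vertices at depth $\ell$. Then
$$\mathbf E[T\varphi(\psi(u))]=y_0\,\mathbf E[Y]/\rho>0,\tag{12}$$
whatever $\varepsilon>0$ and $\ell\geq1$ are.

The expected number of pairs at depth $\ell$ whose last common ancestor has depth $j<\ell$ is $O(\rho^{2\ell-j})$. The two values of $\varphi$ in such a pair have correlation $\lambda^{2(\ell-j)}$. Hence
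$$\mathbf E[T^2]\le C\sum_{j\ge0}(\rho\lambda^2)^{-j}+\frac C\varepsilon(\rho\lambda^2)^{-\ell}.$$
For large $\ell=\ell(\varepsilon)$, this is bounded independently of $\varepsilon$.

Clip $T$ to the interval $[-\varepsilon^{-1/8},\varepsilon^{-1/8}]$. This changes the left-hand side of (12) by $O(\varepsilon^{1/8})$. By Lemma 11 with $U=\{u\}$ and $n\to\infty$, the clipped expectation is itself $O(\varepsilon^{1/8})$. For small $\varepsilon$ this contradicts (12). □
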